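# Following the Best Expert in Nonparametric Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal rules for stationary time series are commonly built by averaging a double array of histogram experts, indexed by memory length and quantizer level. We ask whether one may instead follow the expert with the best record. On the full array this can produce the largest possible loss, even when the data are perfectly predictable, and we find the growth rate of penalties needed to prevent it. For finite pools of experts that do not grow too fast, the rule is universal if and only if the pools have a bounded number of corners: squares work and triangles do not. We treat squared loss, plug-in pattern recognition and log utility.

## 1 Introduction

Györfi and Lugosi [6] and Györfi and Schäfer [9] predict a stationary and ergodic time series by means of elementary rules (experts). Expert $(k,\ell)$ looks for earlier occurrences of the last $k$ observations, quantized at level $\ell$. No single expert suits every process, and the problem of choosing $(k,\ell)$ from the data is resolved there by averaging all experts according to their past performance. The later kernel, nearest neighbor and unbounded versions average as well (Györfi, Lugosi, Udina [7], Györfi, Ottucsák [8], Biau et al. [3]).

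The most direct way to choose $(k,\ell)$ is to **follow the leader**, that is, to copy the expert who has done best so far. This is the prequential, or predictive least squares, principle (Dawid [5], Rissanen [16]). It has been justified for autoregressions and for i.i.d. regression (Hemerly, Davis [11], Modha, Masry [12]). Penalized selection has been justified under mixing conditions, and when the true law belongs to a countable class (Modha, Masry [13], Poland, Hutter [15]). For general ergodic processes there are universal schemes without experts, but they are driven by recurrence times and not by performance (Morvai, Weiss [14]). On individual sequences the leader can be defeated by letting two experts err in turn (Cesa-Bianchi, Lugosi [4]). That example needs experts who err half of the time, whereas the best members of our array are asymptotically optimal.

To our knowledge, it has not been asked whether following the leader of the array is universal. We show that it is not, and we characterize the moderately growing parts of the array on which it is. The answer depends on their shape. Many incomparable experts can each be sent a private and almost always correct hint, and the hint can be made false exactly when its recipient is in the lead.

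## 2 Selection for Squared Error

Let $\{(X_n,Y_n)\}_{-\infty}^{\infty}$ be stationary and ergodic, with $X_n\in\mathcal R^d$ and $|Y_n|\le1$. On day $n$ a predictor $g$ sees $(X_1^n,Y_1^{n-1})$ and announces $g_n$. Put

$$L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2,\qquad L^*=\mathbf E\big\{(Y_0-\mathbf E\{Y_0|X_{-\infty}^0,Y_{-\infty}^{-1}\})^2\big\}.$$

No predictor does asymptotically better than $L^*$ (Algoet [1]). We call $g$ **universally consistent** if $L_n(g)\to L^*$ a.s. for every such process.

We use dyadic quantizers throughout. In any dimension $d$, the cells of $G_\ell$ are the half-open dyadic cubes of side $2^{-\ell}$ in $[-2^\ell,2^\ell)^d$, and the complement of their union. For $k,\ell\ge1$, the **context** of expert $(k,\ell)$ on day $n>k$ is

$$\big(G_\ell(X_{n-k}^n),\,G_\ell(Y_{n-k}^{n-1})\big).$$

Its **matches** are the days $k<t<n$ with the same context. The expert predicts the mean of $Y_t$ over the matches, and $0$ if there are none or if $n\le k$.

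Let $M(k,\ell)$ be the number of possible contexts, so that $2^{k\ell}\le M(k,\ell)\le2^{12dk\ell}$. Experts are ordered coordinatewise. If $e\le m$, then every match of $m$ is a match of $e$.

**Definition 1** *Let $\mathcal E_0\subseteq\mathcal E_1\subseteq\dots$ be nonempty sets of experts (pools) whose union is the whole array. Let $\lambda_{k,\ell}\ge0$ be penalties that either vanish identically or tend to infinity with $k+\ell$. The **score** of an expert on day $n$ is its penalty plus its total loss on days $1,\dots,n-1$. For $2^{i-1}<n\le2^i$, the **leader rule** copies an expert of least score in $\mathcal E_i$.*

The least score is attained, because on a given day the total losses take finitely many values. Ties may be broken in any measurable, nonanticipating way.

The combined predictor of [6], [9] has initial weights $q_{k,\ell}$ and a constant $c$ in the exponent. With $\lambda_{k,\ell}=c\log(1/q_{k,\ell})$, the leader is the expert to which it currently gives the largest weight.

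**Theorem 1** *Let every pool be the whole array, and let $g$ be the leader rule.*

*(a) Assume that $\log(1+\lambda_{k,\ell})=O(\ell)$ for each fixed $k$. Then there is a stationary and ergodic process with $Y_n=f(X_n)\in\{-1,1\}$, hence with $L^*=0$, such that*

$$\limsup_{n\to\infty}L_n(g)=4\quad\text{a.s.}$$

*(b) For every sequence $\omega_\ell\to\infty$ there are penalties with $\log(1+\lambda_{k,\ell})=O(\ell\omega_\ell)$ for each fixed $k$, for which $g$ is universally consistent.*

The value $4$ is the largest possible loss. Part (a) covers the unpenalized rule, polynomial and geometric weights $q_{k,\ell}$, and all penalties bounded by a power of $M(k,\ell)$. Part (b) shows that its growth condition cannot be relaxed.

In practice only finitely many experts are used at a time, so it is natural to let finite pools grow.

**Definition 2** *A finite pool is a **staircase** if, with each expert, it contains all smaller ones. Its maximal elements are its **corners**.*

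**Theorem 2** *Let the penalties vanish, and let the pools be staircases with*

$$\max_{e\in\mathcal E_i}M(e)=o(2^{i/2}/i).\tag{1}$$

*Then the leader rule $g$ is universally consistent if and only if the number of corners of $\mathcal E_i$ is bounded in $i$. If it is unbounded, then $\limsup_nL_n(g)\ge2$ a.s. for some stationary and ergodic process with $Y_n=f(X_n)\in\{-1,1\}$.*

Condition (1) allows $o(\sqrt n/\log n)$ contexts on day $n$. Under it, selection from the squares $\{k,\ell\le r_i\}$ is universally consistent. Selection from the triangles $\{k+\ell\le r_i\}$ is not, however slowly $r_i$ tends to infinity, although each triangle lies between two squares.

Both theorems are proved in Section 4, together with their counterpart for portfolios.

## 3 Selection for $0-1$ Loss: Pattern Recognition

Now let $Y_n\in\{-1,1\}$. As in [6], a predictor $g$ yields the **plug-in classifier**, which guesses $1$ if $g_n>0$ and $-1$ otherwise. With $g_t^*=\mathbf E\{Y_t|X_{-\infty}^t,Y_{-\infty}^{t-1}\}$, the optimal frequency of errors is $R^*=\mathbf E\{1-|g_0^*|\}/2$.

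**Corollary 1** *In the setting of Theorem 2, the error frequency of the plug-in classifier tends to $R^*$ a.s. for all stationary and ergodic processes if and only if the number of corners is bounded. In the setting of Theorem 1(a), there is a process with $R^*=0$ on which the error frequency has upper limit $1$ a.s.*

**Proof.** A correct guess has squared error at most $1$, and a wrong one at most $4$. The error frequency is therefore at least $(L_n(g)-1)/3$, which gives the negative statements.

If $L_n(g)\to L^*$, then the ergodic theorem and the strong law for bounded martingale differences give $n^{-1}\sum_{t\le n}(g_t-g_t^*)^2\to0$. The conditional error probability on day $t$ exceeds $(1-|g_t^*|)/2$ by at most $|g_t-g_t^*|$. Applying the same two laws again proves the positive statement. □

## 4 Selection for Log Utility: Portfolios

Let $X_n\in(0,\infty)^d$ be the return vectors of a stationary and ergodic market. An investor who holds the probability vector $b_t$ on day $t$ achieves the growth rate

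$$W_n=\frac1n\sum_{t=1}^n\log(b_t,X_t).$$

The best possible limit is $W^*=\mathbf E\{\max_b\mathbf E\{\log(b,X_0)|X_{-\infty}^{-1}\}\}$ (Algoet, Cover [2]).

In [9] the context of expert $(k,\ell)$ is $G_\ell(X_{n-k}^{n-1})$, and $M(k,\ell)$ now counts these contexts. The expert holds a portfolio maximizing $\prod(b,X_t)$ over its matches, chosen by a fixed measurable rule. Without matches it holds the uniform portfolio. The universal strategy of [9] entrusts the fraction $q_{k,\ell}$ of the initial capital to expert $(k,\ell)$ and leaves it there.

We apply Definition 1 with the loss $\log\max_jX_t^{(j)}-\log(b,X_t)$. For $\lambda_{k,\ell}=\log(1/q_{k,\ell})$, the leader rule invests everything as the currently richest expert does.

**Theorem 3** *Consider the leader rule for portfolios.*

*(a) In the setting of Theorem 2 with boundedly many corners, $W_n\to W^*$ a.s. for every stationary and ergodic market with returns in a compact subset of $(0,\infty)^d$. The same holds on the whole array with the penalties constructed for Theorem 1(b).*

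*(b) Let $d=2$. In the setting of Theorem 1(a) there is such a market, in which today's better stock is a function of yesterday's returns, with*

$$\liminf_{n\to\infty}W_n=\mathbf E\{\log\min_jX_0^{(j)}\}=W^*-\log2<0<W^*\quad\text{a.s.}$$

*In the setting of Theorem 2 with unboundedly many corners there is one with $\liminf_nW_n\le W^*-\frac12\log2$ a.s.*

Three cases are left open: pools with boundedly many corners that violate (1), unbounded returns in Theorem 3(a), and the unpenalized rule on the whole array for finite valued processes.

For the positive statements we treat both losses at once. Actions $a$ lie in a compact convex set, and the loss on day $t$ has the form $\rho_t(a)=\chi_t((a,v_t))\ge0$, with $v_t=1$ or $v_t=X_t$. The quantities $\rho_t$, $\|v_t\|$ and $|\chi_t'|$ are bounded, and $\chi_t''\ge\alpha>0$. Constants $C$ depend only on these bounds and on $d$.

Our first tool concerns the days that share one context. Its parts (a) and (b) follow Hazan, Agarwal and Kale [10].

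**Lemma 1** *Consider losses $\rho_1,\dots,\rho_r$, where $r\le N$ and $N\ge2$. Put $F_u=\sum_{s\le u}\rho_s$, and let $a_u$ minimize $F_{u-1}$. There are numbers $\tau_u\ge0$ such that*

*(a) $\sum_u\tau_u\le C\log N$;*

*(b) $0\le\sum_u\rho_u(a_u)-\min F_r\le C\log N$;*

*(c) $(\rho_u(a)-\rho_u(a_u))^2\le C\tau_u\,(1+F_{u-1}(a)-F_{u-1}(a_u))$ for every action $a$.*

**Proof.** Let $\Sigma_u=N^{-1}I+\sum_{s\le u}v_sv_s^T$ and $\tau_u=v_u^T\Sigma_u^{-1}v_u$. Then

$$\tau_u=1-\frac{\det\Sigma_{u-1}}{\det\Sigma_u}\le\log\frac{\det\Sigma_u}{\det\Sigma_{u-1}},$$

which gives (a). For $\Delta=a-a_u$, the optimality of $a_u$ and the Cauchy–Schwarz inequality give

$$F_{u-1}(a)-F_{u-1}(a_u)\ge\frac\alpha2\sum_{s<u}(\Delta,v_s)^2,\qquad(\Delta,v_u)^2\le\tau_u\,\Delta^T\Sigma_u\Delta.$$

These imply (c). The difference in (b) equals $\sum_u(F_u(a_u)-F_u(a_{u+1}))$, whose terms are nonnegative. With $\Delta=a_{u+1}-a_u$, the $u$-th term is at most

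$$C|(\Delta,v_u)|-\frac\alpha2\sum_{s\le u}(\Delta,v_s)^2\le C\sqrt{\tau_u\Delta^T\Sigma_u\Delta}-\frac\alpha2\Delta^T\Sigma_u\Delta+\frac CN\le C\tau_u+\frac CN.$$

Now (b) follows from (a). □

The second tool says that selection is safe when a few fixed experts dominate all possible leaders. Let $a_t^*$ be a stationary choice of the optimal action given the infinite past, and write $\rho_t^*=\rho_t(a_t^*)$.

**Lemma 2** *Let $\kappa$ be fixed. Suppose that for each large $N=2^i$ there is a nonrandom set of at most $\kappa$ reference experts in $\mathcal E_i$ with the following property. Every leader $e$ of a day $N/2<t\le N$ has a reference expert $m\ge e$ with*

$$M(m)\log N\,\big(M(m)\log N+(\lambda_m-\lambda_e)^+\big)=o(N),\tag{2}$$

*uniformly. Then the average loss of the leader rule tends to $\mathbf E\rho_0^*$ a.s.*

**Proof.** Let $\rho_t[e]$ be the loss of expert $e=(k,\ell)$ on day $t$, and put $U_n(e)=\sum_{t<n}\rho_t[e]$. Let $\Lambda_n(e)$ be the least total loss on the days $k<t<n$ attainable with one action for each context of $e$. Since $k\le M(e)$, Lemma 1(b) gives

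$$\Lambda_n(e)\le U_n(e)\le\Lambda_n(e)+CM(e)\log N\qquad(n\le N).\tag{3}$$

By (3) and the ergodic theorem, $\limsup_nU_n(e)/n\le\mathbf E\rho_0(\bar a)$ a.s., where $\bar a$ is the conditional expectation of $a_0^*$ given the context of $e$ on day $0$. By martingale convergence, $\bar a\to a_0^*$ as $k=\ell\to\infty$. So for each $\varepsilon>0$ there is a fixed expert $e^\circ$ with

$$\limsup_nU_n(e^\circ)/n\le\mathbf E\rho_0^*+\varepsilon\quad\text{a.s.}\tag{4}$$

Let $e_t$ be the leader on day $t\in(N/2,N]$, let $m_t$ be its reference expert, and let $a,a'$ be their actions. Let $F$ be the total loss function over the current matches of $m_t$. The contexts of $m_t$ refine those of $e_t$ and losses are nonnegative, so

$$U_t(e_t)\ge\Lambda_t(e_t)\ge\Lambda_t(m_t)+F(a)-F(a').\tag{5}$$

The score of $e_t$ is at most that of $m_t$. Hence (3) and (5) yield

$$F(a)-F(a')\le CM(m_t)\log N+(\lambda_{m_t}-\lambda_{e_t})^+.$$

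Apply Lemma 1(c) in each context of each reference expert, and sum by Lemma 1(a). By (2),

$$\sum_{N/2<t\le N}(\rho_t[e_t]-\rho_t[m_t])^2=o(N).$$

It therefore suffices to prove the claim for the rule that copies $m_t$.

Let $r_t(m)\ge0$ be the conditional expectation of $\rho_t[m]-\rho_t^*$ given the infinite past available on day $t$. By Azuma's inequality and the Borel–Cantelli lemma, a.s.

$$\sum_{t<n}r_t(m)=U_n(m)-\sum_{t<n}\rho_t^*+o(N),$$

uniformly over $n\le N$ and the reference experts $m$. Given $m$, take for $n$ the last day in $(N/2,N]$ with $m_n=m$, if there is one. By (2), (3) and (5), for large $N$,

$$U_n(m)\le U_n(e_n)+o(N)\le U_n(e^\circ)+\lambda_{e^\circ}+o(N).$$

Together with (4), this gives $\sum_{t\le n}r_t(m)\le(\varepsilon+o(1))N$. Summing over $m$,

$$\sum_{N/2<t\le N}r_t(m_t)\le\kappa(\varepsilon+o(1))N.$$

As $\varepsilon$ is arbitrary, $n^{-1}\sum_{t\le n}r_t(m_t)\to0$ a.s. The strong law for bounded martingale differences and the ergodic theorem complete the proof. □

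The counterexamples are built from signs $y_t\in\{-1,1\}$ and binary digits $z_t(1),z_t(2),\dots$, infinitely many of which are zero. We call $z_t(\ell)$ the digit on **level** $\ell$, and put $u_t=\sum_\ell z_t(\ell)2^{-\ell}$. For regression let $X_t=(u_t,0,\dots,0)$ and $Y_t=y_t$. For the market let

$$X_t=(1+u_{t+1})\cdot\begin{cases}(1,\tfrac12)&\text{if }y_t=1,\\(\tfrac12,1)&\text{if }y_t=-1.\end{cases}\tag{6}$$

In both cases the context of $(k,\ell)$ on day $t$ amounts to the signs $y_{t-k}^{t-1}$ and the digits on levels $1,\dots,\ell$ of the days $t-\bar k+1,\dots,t$. Here $\bar k=k+1$ for regression and $\bar k=k$ for the market.

Let $p$ be the proportion of an expert's matches whose sign differs from $y_t$, with $p=1/2$ if there are none. We measure losses and penalties in units of $4$ for regression and of $\log2$ for the market. The expert's loss is then

$$\psi(p)=p^2,\qquad\text{respectively}\qquad\psi(p)=1-\log_2(1+\beta(p)).$$

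Here $\beta(p)$ is $2-3p$ truncated to $[0,1]$. It is the share held in today's better stock, since it maximizes $(1-p)\log(1+\beta)+p\log(2-\beta)$. In both cases $\psi$ is nondecreasing and $5$-Lipschitz, with $\psi(0)=0$, $\psi(1/2)\ge1/4$ and $\psi(1)=1$.

The third tool finds many incomparable experts whose refinements with longer memory are unavailable or too expensive. Put $\Gamma(k,\ell)=\max\{\lambda_{k,\ell},2^{\bar k\ell}\}$.

**Lemma 3** *Assume the setting of Theorem 1(a), or that of Theorem 2 with unboundedly many corners. For every $J$ there are $\gamma\in(0,1)$ and an infinite set of $N=2^i$ for which $\mathcal E_i$ contains experts with $k_1<\dots<k_J$ and $\ell_1>\dots>\ell_J$ such that*

*(a) $\ell_J\to\infty$ as $N\to\infty$, and $\Gamma(k_j,\ell_j)\le N^{1-\gamma}$ for all $j$;*

*(b) $\Gamma(k,\ell)\ge N^{1+\gamma}$ whenever $(k,\ell)\in\mathcal E_i$, $k>k_j$ and $\ell\ge\ell_j$ for some $j$.*

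**Proof.** For staircases, let $i$ run through a sequence along which the number of corners tends to infinity. Take the $J$ corners with the largest levels, and $\gamma=1/2$. Then (a) follows from (1), and (b) is void.

For the whole array, let $f_k(x)$ be the largest $\ell$ such that $\Gamma(k',\ell)\le2^x$ for some $k'\ge k$, or $0$ if there is none. It is nondecreasing in $x$ and nonincreasing in $k$. By hypothesis there are constants $c_k$ with $\lfloor x/c_k\rfloor\le f_k(x)\le x/k$.

By Helly's selection theorem, along some sequence $s\to\infty$ we have $f_k(sx)/s\to\varphi_k(x)$ for all $k$ and all $x>0$. Fix a common continuity point $x$ of the $\varphi_k$. The numbers $\varphi_k(x)$ are positive and decrease to zero. So there are $k_1<\dots<k_J$ and $\gamma\in(0,1/2)$ with

$$\varphi_{k_j}((1-2\gamma)x)>\varphi_{k_j+1}((1+2\gamma)x)\qquad(j=1,\dots,J).$$

Put $i=\lfloor sx\rfloor$ and $\ell_j=f_{k_j}((1-\gamma)i)$. For large $s$ we have $\ell_j>f_{k_j+1}((1+\gamma)i)$. This gives (b) and $\ell_j>\ell_{j+1}$. It also forces $k'=k_j$ in the definition of $\ell_j$, which gives (a). □

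The last tool is the main construction. It modifies a periodic sequence so that the leader is almost always wrong, and it does so for a fixed proportion of the possible starting days.

**Lemma 4** *Assume the setting of Lemma 3. Suppose that signs, and digits on levels $1,\dots,\nu$, are given, with a period $P$ that is a power of $2$. Let $\delta\le\varepsilon\le1/16$ be powers of $1/2$. For arbitrarily large $N=2^i$ there is a $2N$-periodic sequence of signs, and of digits on levels $1,\dots,\nu'=2\log_2N$, with the following properties.*

*(a) The old digits are kept, level $\nu+1$ records the old sign, and the proportion of changed signs is at most $2\delta$.*

*(b) Let observation begin on day $\theta+1$, where $0\le\theta<\varepsilon N$, and let the digits beyond level $\nu'$ be arbitrary. On all but $7\varepsilon N$ of the first $N$ observed days, every expert of least score in $\mathcal E_i$ has $p\ge1-\varepsilon$.*

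**Proof.** *Step 1: notation.* Put $J=128/(\varepsilon\delta)$ and $\eta=1/(20J)$. By continuity, choose $\pi\in(0,1)$ and a positive integer $E$ such that $\pi E$ is an integer and

$$\frac\eta2\le\psi\Big(\frac{\pi E}{E+1}\Big)\le\psi(\pi)\le\eta.\tag{7}$$

Put $A=512(E+1)J^3$. These numbers stay fixed while $N\to\infty$ as in Lemma 3. Let $w=P(k_J+1)$. Lemma 3(a) implies $w=o(\log N)$ and, for large $N$, $\nu+3<\ell_J<\ell_1<\nu'$.

Levels $\nu+2$ and $\nu+3$ record the **mode** of a day: plain, noise, probe or attack. A day is **flipped** if its new sign differs from the old one. Plain days are never flipped. Unless stated otherwise, a day is plain and has zeros on levels $\nu+4,\dots,\nu'$; such a day is called empty. All pieces below have lengths divisible by $P$.

Call an expert of $\mathcal E_i$ *coarse* if $\ell<\ell_J$. Otherwise call it *large* if $2^{\bar k\ell}\ge N^{1+\gamma}$, and *costly* if $\lambda_{k,\ell}\ge N^{1+\gamma}$. Each remaining expert has $\ell<\nu'$, and $\ell_j\le\ell<\ell_{j-1}$ for a unique $j$, where $\ell_0=\infty$. By Lemma 3(b) it has $k\le k_j$. We call it *blind* if $k<k_j$, and a member of *team* $j$ if $k=k_j$. Team $j$ contains $(k_j,\ell_j)$. The score of a team is the least score of its members.

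Blind experts and team members see the old sign and the mode of the current day. Call a context **pure** if all its days have the same sign. A pure context costs $\psi(1/2)$ at the first visit and nothing afterwards. For these experts, every context of a plain day is pure.

*Step 2: excluding the coarse and the large experts.* The period begins with $2\varepsilon N$ empty days. Then come $\varepsilon N$ noise days and $w$ empty days. The noise days are flipped independently with probability $\delta$, and level $\ell_J$ shows whether the current day is flipped. Their other digits on levels $\nu+4,\dots,\nu'$ are independent fair bits.

A coarse expert acts independently of the current flip. For at least one of the two signs it has $p\ge1/2$. So on each noise day it loses at least $1/4$ with conditional probability at least $\delta$. By Chernoff's bound it loses at least $\varepsilon\delta N/8$ in total, except with probability at most $e^{-\varepsilon\delta N/8}$. All experts with $k\ge2N$ act alike, so only $O(N^3)$ triples $(\theta,k,\ell)$ need to be considered.

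Every large expert dominates a large expert with $k,\ell\le\nu'$. For the latter, a context whose digits come from noise days can match only another such context. Two of them agree with probability at most

$$2^{-\bar k(\ell-\nu-4)}\le N^{-1-\gamma/2}.$$

This also holds for overlapping contexts, as one sees by revealing the digits in order of time. The expected number of noise days on which some large expert has a match, for some $\theta$, is therefore $o(N)$.

We can thus fix a realization with at most $2\varepsilon\delta N$ flips in which, for every $\theta$, all coarse and all large experts lose at least

$$\varepsilon\delta N/8=16N/J.\tag{8}$$

The costly experts have larger scores from the outset.

For team members, contexts of noise days are pure as well. At the end of this step each team therefore has score at most

$$\lambda_{k_j,\ell_j}+k_j+2^{\bar k_j\ell_j+k_j}\le N^{1-\gamma+o(1)}.$$

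From now on all members of a team have the same matches, since the levels that distinguish them vanish outside the noise days.

Moreover, *the team scores after day $2\varepsilon N$ do not depend on $\theta$*. For every $\theta$ the first $k$ observed days cost $\psi(1/2)$ each, and the same contexts are met in the initial empty stretch. These contexts are pure, so their multiplicities never matter. We may therefore use the team scores in defining the rest of the period.

*Step 3: probes and segments.* We use two kinds of words. Each ends with $w$ empty days, so the contexts of blind experts and team members within a word do not depend on the preceding words.

The **probe** $T_j$ has length $2w$. Its day $w$ has probe mode and is not flipped, and its day $w-\bar k_j+1$ has the digit $1$ on level $\ell_j$. The word $T_*$ is the same, except that it carries all $J$ of these digits and its probe day may be flipped.

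On the probe day, team $j$ can see only the $j$-th of these digits. Those with smaller index lie on too fine a level, and those with larger index lie too far back. Thus team $j$ has the same context there in $T_j$ and in $T_*$. In the other probes it has a different context, which is pure.

A **segment** is a random word of length $Aw$, whose days $w<t\le(A-1)w$ have attack mode. They are flipped independently with probability $\delta$. Each attack day has a **target** $j_t\in\{1,\dots,J\}$. The first target is uniform and independent of the flips. The target advances cyclically by one after every unflipped attack day.

On level $\ell_j$, the $\bar k_j-1$ days before the first attack day carry independent fair bits. On attack days this level is determined by

$$\sum_{s=t-\bar k_j+1}^{t}z_s(\ell_j)\equiv I_{\{t\text{ is flipped or }j_t=j\}}\pmod2.\tag{9}$$

This is the parity device familiar from secret sharing. Given the flips and targets, the recursion maps the initial bits bijectively to any later $\bar k_j-1$ consecutive bits. These bits are therefore uniform, independently for different $j$. Also, $j_t$ is uniform and independent of the flips.

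It follows that on an attack day $t$ the context of a blind expert is independent of the current flip. The context of team $j$ is equivalent to the parity (9) together with a remainder, obtained by deleting $z_t(\ell_j)$. This remainder is independent of the pair formed by the current flip and $j_t$. Given the context, the probability of a flip is consequently $\delta$ for a blind expert. For team $j$ it is $0$ if the parity is even, and

$$\mu=\frac{\delta}{\delta+(1-\delta)/J}\ge1-\frac1{\delta J}=1-\frac\varepsilon{128}$$

if the parity is odd.

A segment can be generated from $e^{O(w)}$ equally likely outcomes. A **sweep** lists the segments of all these outcomes, and has length $V=N^{o(1)}$. Within a complete sweep, the proportion of flips in each context of an attack day is *exactly* $\delta$, $0$ or $\mu$, as above. Attack days will occur only in successive sweeps. During the $v$-th sweep, the proportion of flips among the matches thus differs from this value by at most $1/v$.

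Hence, up to an error of at most $5/v$ per day, the teams lose as follows on attack days:

$$\begin{array}{ll}\text{flipped day:}&\text{every team loses }\psi(1-\mu);\\ \text{unflipped day:}&\text{the target team loses }\psi(\mu)\ge\tfrac12,\text{ the others lose }0.\end{array}\tag{10}$$

Over a sweep, the losses in (10) have the same sum for all teams, and this sum is at most $V(1/J+5\delta(1-\mu))\le6V/J$.

*Step 4: training.* Put $Q=\lceil250J^2N/(Aw)\rceil$. Write $EQ$ copies of $T_*$, exactly $\pi EQ$ of them flipped. Then write $T_1,\dots,T_J$ once each, followed by $\lfloor\varepsilon N/V\rfloor$ sweeps.

From the fourth sweep on, a blind expert loses at least $1/4$ on every flipped attack day. At the end of the training its score therefore also exceeds the bound (8).

The probe days of the copies of $T_*$ cost all teams the same. The errors in (10) sum to $O(V\log N)$, and first visits cost $N^{o(1)}$. So the team scores now differ by at most $N^{1-\gamma+o(1)}$.

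All contexts of the probes and segments have now been visited. By (7), as long as at most $Q$ probes $T_1,\dots,T_J$ have been written in total, *a further $T_j$ raises the score of team $j$ by an amount in $[\eta/2,\eta]$ and leaves the other team scores unchanged.*

*Step 5: defeating the leader.* Continue writing sweeps up to day $2N$, where we cut off, but insert probes before each segment as follows.

Let $s^*$ be the largest team score. Rank the teams $r=0,\dots,J-1$ in cyclic order, beginning with the first target of the coming segment. Probe the team of rank $r$ until its score reaches $s^*+4r\eta$. It overshoots by at most $\eta$. The scores then increase with the rank in steps of at least $3\eta$, and all lie within $1/5$ of each other.

Now $v\ge N^{1-o(1)}$, so over one segment the errors in (10) total less than $\eta$ for each team. Apart from these errors, a flipped day raises all scores equally. An unflipped day raises only the target's score, by at least $1/2$, which moves it from first place to last. By induction, *on each attack day the target has strictly the least team score*.

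At the end of the segment the team scores are within $2$ of each other. So every segment after the first needs at most $6J/\eta=120J^2$ probes, and the first needs at most $N^{1-\gamma+o(1)}$. There are at most $2N/(Aw)+1$ segments, so the limit $Q$ is respected. All probes and copies of $T_*$ together occupy at most $2w(E+1)Q\le N/J$ days.

Throughout the period, each team score is thus at most

$$12N/J+N/J+o(N)<16N/J.$$

By (8) and Step 4, every leader during Step 5 belongs to a team, and on attack days it belongs to the target team. On unflipped attack days it therefore has $p\ge\mu-1/v\ge1-\varepsilon$.

The other days of the period number at most

$$4\varepsilon N+N/J+4N/A+2\delta N+o(N)\le7\varepsilon N.$$

The four terms count Step 2 with the training sweeps, the probes and copies of $T_*$, the plain days of the segments, and the flipped attack days. This proves (b). The number of flips is at most $2\varepsilon\delta N+N/J+2\delta N+o(N)\le4\delta N$, which proves (a). □

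**Proof of Theorems 1, 2 and 3.** We begin with the positive statements. For staircases with boundedly many corners, take the corners as reference experts. Then (1) gives (2), and Lemma 2 applies.

For Theorem 1(b), let $K_r\to\infty$ be a nondecreasing sequence of positive integers, and put

$$m^{(r)}=(K_r,2^r),\qquad D_r=2^{12dK_r2^r}.$$

Then $M(m^{(r)})\le D_r$ and $D_{r+1}\ge D_r^2$. Say that $e$ has order $r$ if $r$ is the least index with $e\le m^{(r)}$, and in that case set $\lambda_e=D_r^3$. For fixed $k$ and large $\ell$ the order is $\lceil\log_2\ell\rceil$. Hence $\log(1+\lambda_{k,\ell})=O(\ell\omega_\ell)$ if $K_r$ grows slowly enough.

Given a large $N$, choose $r$ with $D_r\le N^{2/5}<D_{r+1}$. Experts of order above $r$ have penalty above $N^{6/5}$ and cannot lead. Leaders of order $r$ have the same penalty as $m^{(r)}$. Leaders of lower order are dominated by $m^{(r-1)}$, which has at most $N^{1/5}$ contexts and penalty at most $N^{3/5}$. With these two reference experts, the left side of (2) is $O(N^{4/5}\log^2N)$. Lemma 2 applies again, and Theorem 3(a) is proved as well.

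For the negative statements, choose powers $\varepsilon_r\le1/16$ of $1/2$ with $\varepsilon_r\to0$ and $\sum_r\varepsilon_r=\infty$. Start from the constant sequence with sign $1$ and first digit $1$, and put $N_0=1$. Apply Lemma 4 repeatedly, appending a level of zeros after each stage. At stage $r$ use $\varepsilon_r$, and choose $\delta_r$ and then $N_r$ so that

$$\delta_r\le\min\{\varepsilon_r,\,2^{-r}/N_{r-1}\},\qquad\varepsilon_rN_r\ge2N_{r-1}.$$

Like the counterexamples of [14], our process is defined on the adding machine. Let $\Theta$ be a uniformly distributed $2$-adic integer, put $\theta_r=\Theta\bmod2N_r$, and shift the $r$-th periodic sequence by $\theta_r$.

Digits never change once they are defined. The probability that stage $r+1$ changes a sign on the days $1,\dots,N_r$ is at most $2^{-r}$. By the Borel–Cantelli lemma the signs converge a.s., and for all large $r$ the limit agrees with stage $r$ on the days $1,\dots,N_r$.

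The limiting sign and digits of day $t$ are a fixed measurable function of $\Theta+t$. The process is therefore stationary and ergodic. The digits of day $t$ record its sign at every stage, so $y_t$ is a measurable function of $u_t$.

The event $\{\theta_r<\varepsilon_rN_r\}$ has probability $\varepsilon_r/2$. These events depend on disjoint sets of binary digits of $\Theta$, so they are independent, and a.s. infinitely many of them occur. For all large such $r$, Lemma 4(b) applies to the limit process.

If the pools are the whole array, the leader rule then loses at least $(1-7\varepsilon_r)\psi(1-\varepsilon_r)N_r$ on the first $N_r$ days. For staircases it uses the pool of Lemma 4 on the days $N_r/2<t\le N_r$, and loses at least $(\frac12-7\varepsilon_r)\psi(1-\varepsilon_r)N_r$. In our units, the upper limit of the average loss is thus a.s. equal to $1$ in the first case and at least $1/2$ in the second.

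For regression the unit is $4$, which completes the proofs of Theorems 1 and 2. In the market (6), $X_{t-1}$ determines $u_t$ and hence $y_t$. Therefore

$$W^*=\mathbf E\{\log(1+u_1)\}\in[\log\tfrac32,\log2).$$

Here the unit of loss is $\log2$, and Theorem 3(b) follows from the ergodic theorem. □
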